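# How Many Virtual Implementations Does Revenue Maximization Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Daskalakis and Weinberg turn an $\alpha$-approximation algorithm $A$ for welfare into an approximately truthful auction that earns nearly an $\alpha$ fraction of the optimal revenue. The auction holds a lottery over virtual implementations of $A$. We ask how large this lottery must be. We work in their model: bidders are independent and additive with finite type sets, and the guarantee of $A$ covers signed inputs.

In principle no lottery is needed. For every $A$ there is one virtual value function per bidder such that running $A$ on the virtual values, rounded independently at random to an arbitrarily fine grid, is exactly Bayesian incentive compatible and earns $\alpha\,\mathrm{OPT}-\epsilon$. For efficient reductions at small constant error, however, the required lottery size is $\Theta(\log T)$, where $T$ is the dimension of the reduced form. A reduction whose lottery has $o(\log T)$ outcomes needs $2^{T^{\Omega(1)}}$ calls to $A$ to guarantee any fixed fraction of the optimal revenue, once the incentive error is a small enough constant. This holds even if each bidder's transformation uses unlimited independent randomness, the bidders are i.i.d. and unit-demand, feasibility is downward-closed, and $\alpha=1-T^{-\Omega(1)}$.

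## 1 Introduction

Myerson's auction [Mye81] converts each bid separately into a virtual value and passes the results to a welfare maximizer. Cai, Daskalakis and Weinberg [CDW12, CDW13] carried this design over to many items and arbitrary feasibility constraints. The second of these papers needs only an approximation algorithm $A$ for welfare. It calls a rule $(t_1,\dots,t_m)\mapsto A(f_1(t_1),\dots,f_m(t_m))$ a *virtual implementation* of $A$.

The mechanism of [CDW13] is a lottery over polynomially many virtual implementations, read off from the queries of its "weird separation oracle." One shared draw selects the transformations of all bidders at once. The Bayesian reductions for welfare [HL10, HKM11, BH11, DHKN17] use no such coordination: they also randomize, but independently for each bidder. The following definition measures the difference.

**Definition 1.** A mechanism has *width $k$ over $A$* if it allocates as follows. It draws an index $\kappa\in[k]$ from a fixed distribution. For each bidder $i$ it computes $w_i=f_{\kappa,i}(t_i,\mathrm{seed}_i)$ from her report $t_i$. It then outputs $A(w_1,\dots,w_m)$. The index, the seeds and the types are mutually independent. The functions $f_{\kappa,i}$ may themselves call $A$, and payments are unrestricted.

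> **Question.** What width is needed to turn a welfare approximation into a revenue approximation?

Our first answer is that width one always suffices.

**Informal Theorem 1.** *Consider independent additive bidders with finite type sets, and let $A$ be an $\alpha$-approximation for welfare on all signed inputs. For every $\epsilon>0$ there are deterministic virtual value functions such that running $A$ on the independently rounded virtual values, with suitable payments, is exactly Bayesian incentive compatible and individually rational. The revenue equals the expected virtual welfare and is at least $\alpha\,\mathrm{OPT}-\epsilon$.*

We assume no monotonicity or continuity of $A$. Some randomness, such as the rounding, is unavoidable, since deterministic mechanisms can lose an unbounded factor even with one bidder [BCKW10, HN13].

Our second answer is that such a mechanism cannot in general be found efficiently. Let $T$ be the number of items times the total number of types.

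**Informal Theorem 2.** *For deterministic $A$ and constant error, width $O(\log T)$ is achievable in polynomial time. Conversely, fix $\delta>0$ and a sufficiently small constant incentive error. A reduction that guarantees revenue $\delta\,\mathrm{OPT}$ with width $o(\log T)$ must call $A$ at least $2^{T^{\Omega(1)}}$ times, even when $\alpha=1-T^{-\Omega(1)}$. If the code of $A$ is given, the task is PPAD-hard under randomized reductions.*

So $\log_2\log T\pm O(1)$ shared random bits are necessary and sufficient for efficient reductions of this form. In particular, the bidder-by-bidder method that works for welfare has no efficient analogue for multi-dimensional revenue.

The lower bound concerns the mechanisms of Definition 1, optionally followed by withholding items. It is not a hardness result for unrestricted mechanisms, and welfare is easy to optimize in our instances. The difficulty comes from the slight inexactness of $A$. With an exact optimizer, polynomially many calls yield width one on the same instances. Formal statements appear in Section 6.

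### 1.1 Approach and Techniques

Cai, Devanur and Weinberg [CDW16] associate virtual values with flows on the type space. Running $A$ on the virtual values of a flow gives a reduced form. The problem of pricing this reduced form is dual to a min-cost flow problem, whose solution is a new flow. We take a fixed point of this process. At a fixed point, prices exist and revenue equals virtual welfare, so the guarantee of $A$ becomes a revenue guarantee.

For the lower bound, we divide the bidders into large groups and the items into catalogs. Nearly everyone in a group must be served from one catalog, and high revenue requires that catalog to vary over logarithmically many possibilities. When inputs are independent, suitably normalized scores of the catalogs concentrate. A narrow mechanism can therefore randomize the catalog only by placing the scores on a decision boundary of $A$. An approximation algorithm has some freedom in where it puts these boundaries. We put them so that being on the boundary in even a small fraction of the groups reveals a fixed point of a hard Brouwer function.

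### 1.2 Related Work

#### 1.2.1 The structure of revenue-maximizing mechanisms

The closest structural result is that of [CDW16]: an optimal mechanism maximizes virtual welfare for a single flow, with suitably randomized tie-breaking. That proof uses strong duality for the revenue LP and concerns exact maximization. We use the same flows to treat every approximation algorithm, and we need no shared tie-breaking. Cai, Oikonomou, Velegkas and Zhao [COVZ21] make the reduction of [CDW13] exactly incentive compatible, and their mechanism retains its lottery.

#### 1.2.2 Limits of black-box reductions

The lower bounds of [CIL12, GLT19, BHL26] concern welfare. They rely on dominant-strategy incentives or on exponentially large type spaces. Ours holds for Bayesian incentives and explicitly listed types, where efficient reductions exist for both welfare and revenue, and it separates these two objectives. Our type distribution follows [BCKW10, HN13] in placing nearly orthogonal types on an equal-revenue scale.

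#### 1.2.3 Fixed points and their correlated relaxations

Our two answers parallel the contrast between Nash and correlated equilibria. The "ellipsoid against hope" algorithm for the latter [PR08] also extracts a distribution from the queries of an ellipsoid run. Zhang et al. [ZAT+25] develop this contrast for variational inequalities, and prove existence by smoothing and applying Brouwer's theorem. Our existence proof combines smoothing with the classical truncation argument for coercive variational inequalities [HS66].

Our source of hardness is Rubinstein's strengthening [Rub16] of the construction of Hirsch, Papadimitriou and Vavasis [HPV89]. That independent randomization accomplishes little when individual influence is small is familiar from Lipschitz games [AS13]. The logarithmic upper bound is a routine use of subsampling, as in [LMM03].

## 2 Preliminaries and notation

### 2.1 Mechanisms

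There are $m$ bidders and $n$ items. The feasible allocations form a set $\mathcal F\subseteq\{0,1\}^{mn}$ containing $0$. Bidder $i$ is additive. Her type is drawn independently from a distribution $\mathcal D_i$ with finite support $T_i\subset[0,1]^n$. All data are rational, and $T=n\sum_i|T_i|$. We scale values so that no bidder values a feasible allocation above $1$.

For $\alpha\in(0,1]$, an *$\alpha$-approximation* is an algorithm $A$ with outputs in $\mathcal F$ such that
$$\mathbb E[A(w)]\cdot w\ \ge\ \alpha\max_{x\in\mathcal F}x\cdot w\qquad\text{for all }w\in\mathbb Q^{mn}.$$

The *reduced form* $\pi$ of a mechanism lists the expected allocation $\pi_i(t)$ of bidder $i$ when she reports $t$ and the others are truthful. Her expected payment is $p_i(t)$, and $\mathrm{Rev}(p)=\sum_{i,t}\mathcal D_i(t)p_i(t)$. As in [CDW13], payments may have either sign. Let $P$ be the polytope of feasible reduced forms.

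Let $\bot$ denote non-participation, with $\pi_i(\bot)=0$ and $p_i(\bot)=0$. An *edge* is a triple $e=(i,t,t')$ with $t\in T_i$ and $t'\in (T_i\cup\{\bot\})\setminus\{t\}$. Put
$$c_e(\pi)=t\cdot(\pi_i(t)-\pi_i(t')),\qquad \Delta_e(p)=p_i(t)-p_i(t').$$
A mechanism is *$\epsilon$-truthful* if $\Delta_e(p)\le c_e(\pi)+\epsilon$ for every edge. Thus $0$-truthful means Bayesian incentive compatible (BIC) and interim individually rational (IR). The largest revenue of a $0$-truthful mechanism is $\mathrm{OPT}$.

### 2.2 Hard Brouwer functions

An unsubscripted norm is the root mean square: $\|z\|^2=\frac1d\sum_a z_a^2$ for $z\in\mathbb R^d$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are unnormalized. A point $z$ is *$\gamma$-fixed* for $g$ if $\|g(z)-z\|\le\gamma$.

**Fact 1** ([Rub16, Sections 3–4]; see also [BR17]). *There are constants $L\ge1$ and $\gamma\in(0,1)$ such that the following holds for $L$-Lipschitz maps $g:[-1,1]^d\to[-1,1]^d$. A randomized algorithm that finds a $\gamma$-fixed point of every such map with probability $2/3$ needs $2^{\Omega(d)}$ evaluations. If $g$ is given by a program that evaluates it to any requested precision in polynomial time, the problem is PPAD-hard.*

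Padding with coordinates on which $g$ vanishes lets us take $d$ to be any large prime, at the cost of a constant factor in $\gamma$.

## 3 A Single Virtual Transformation

The proofs for this section are in Appendix A.

### 3.1 A self-consistent flow

If two types of a bidder agree on the value of every feasible allocation, we merge them. This preserves $\mathrm{OPT}$, because a mechanism can resample a type within its merged class.

Following [CDW16], a *flow* is a nonnegative vector $\lambda$ on the edges whose outflow minus inflow at each $t\in T_i$ equals $\mathcal D_i(t)$. Let $\Lambda$ be the set of flows, and let $\Lambda_M=\{\lambda\in\Lambda:\|\lambda\|_1\le M\}$. The virtual values of $\lambda$ are
$$\Phi_i^\lambda(t)=\frac1{\mathcal D_i(t)}\Big(\sum_{t'}\lambda_{i,t,t'}\,t-\sum_{t'\ne\bot}\lambda_{i,t',t}\,t'\Big).$$
Rearranging sums gives, for every flow,
$$\lambda\cdot c(\pi)=\sum_{i,t}\mathcal D_i(t)\,\Phi_i^\lambda(t)\cdot\pi_i(t),\qquad \lambda\cdot\Delta(p)=\mathrm{Rev}(p).\tag{1}$$
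So $\lambda\cdot c(\pi)$ is the expected virtual welfare of $\pi$.

Fix a rational $\epsilon>0$. Round each coordinate of each $\Phi_i^\lambda(t_i)$ independently to an adjacent multiple of $\epsilon/(mn)$, preserving its mean, and run $A$ on the result. Let $\pi^\lambda$ be the reduced form of this rule. It depends continuously on $\lambda$, whatever $A$ is, because the rounding probabilities do.

**Lemma 1.** *For all $\lambda\in\Lambda$ and $\pi\in P$, we have $\lambda\cdot c(\pi^\lambda)\ge\alpha\,\lambda\cdot c(\pi)-\epsilon$. In particular, $\lambda\cdot c(\pi^\lambda)\ge\alpha\,\mathrm{OPT}-\epsilon$.*

Flows may contain arbitrarily large circulations, so $\Lambda$ need not be compact. The next lemma, together with the guarantee of $A$, keeps the fixed point bounded.

**Lemma 2.** *There are $\pi^\circ\in P$ and $\sigma>0$ such that $\lambda\cdot c(\pi^\circ)\ge\sigma\|\lambda\|_1-m$ for all $\lambda\in\Lambda$.*

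**Proposition 1.** *Some flow $\lambda^*$ minimizes $\lambda\cdot c(\pi^{\lambda^*})$ over $\lambda\in\Lambda$. Consequently, there are payments $p$ such that $(\pi^{\lambda^*},p)$ is $0$-truthful and $\mathrm{Rev}(p)=\lambda^*\cdot c(\pi^{\lambda^*})$.*

### 3.2 The three convex regions revisited

The phenomenon is not specific to revenue. For $w\in[-1,1]^T$, let $\mathcal A(w)$ be the reduced form of the virtual implementation with $f_i(t)=w_i(t)/\mathcal D_i(t)$. The analysis in [CDW13] rests on the inclusions $\alpha P\subseteq P_1\subseteq P_2\subseteq P$, where
$$P_1=\{\pi:\pi\cdot w\le\mathcal A(w)\cdot w\text{ for all }w\},\qquad P_2=\mathrm{Conv}\{\mathcal A(w)\}.$$
Independent rounding can take the place of the convex hull.

**Proposition 2.** *Every point in the relative interior of $P_1$ is exactly the reduced form of a width-one allocation rule over $A$.*

## 4 Saturating the Cube

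This section involves no auctions. Call a coordinate of $u\in[-1,1]^N$ *live* if it lies in $(-1,1)$. We want a Lipschitz map that fixes the coordinates equal to $\pm1$ and leaves very few coordinates live. No continuous map can do this on every input. We arrange that each input on which it fails reveals an approximate fixed point of $g$.

Let $1/\beta\ge2$ be an integer, and set
$$C=\lceil42/\gamma^2\rceil,\qquad W=2C^2/\beta,\qquad B=W^2,\qquad N=d^2B,$$
where $d\ge W$ is prime.

**Lemma 3.** *For every $L$-Lipschitz $g:[-1,1]^d\to[-1,1]^d$ there is a map $S:[-1,1]^N\to[-1,1]^N$, computed with $O(\log(1/\beta))$ queries to $g$, such that:*

1. *If $u_j=\pm1$, then $S_j(u)=u_j$.*
2. *$S$ is $K$-Lipschitz, where $K=\exp(O(\log^2(1/\beta)))$ does not depend on $d$.*
3. *If no point queried while computing $S(u)$ is $\gamma$-fixed, then $S(u)$ has at most $\beta N$ live coordinates.*

Divide the coordinates into $d^2$ blocks of size $B$, indexed by $\theta\in\mathbb Z_d^2$. Each block has slots $l=0,\dots,W-1$. Slot $l$ of block $\theta$ has *color* $\theta_1+l\theta_2\in\mathbb Z_d$, and we identify colors with the coordinates of $g$. Let $\mathrm{clip}$ denote coordinatewise truncation to $[-1,1]$. The map $S$ applies the following stage $\lceil C\ln(1/\beta)\rceil$ times.

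> **One stage, on input $u$.**
>
> 1. Give coordinate $j$ the mass $\omega_j=\min\{1,2(1-|u_j|)\}$, and let $\Omega=\sum_j\omega_j$.
> 2. In each block, lay intervals $I_j$ of lengths $\omega_j$ end to end from $0$, in a fixed order. A position $x$ belongs to slot $\lfloor x/C\rfloor\bmod W$ and has that slot's color.
> 3. Let $Q\in\mathbb R^{N\times d}$ record in $Q_{ja}$ the length of the part of $I_j$ with color $a$.
> 4. Query $g$ at $z=\mathrm{clip}\big(4d\,Q^{\top}u/\max\{\Omega,\beta N/2\}\big)$.
> 5. Output $\mathrm{clip}\big(C(u-\tfrac14Qg(z))\big)$.

The coloring spreads the live coordinates almost evenly over the coordinates of $g$, wherever they lie. A coordinate of color $a$ stays live only if $4u_j\approx g_a(z)$. If almost all of them stay live, averaging gives $z\approx g(z)$. Appendix B contains the proof.

## 5 Narrow Mechanisms Find Fixed Points

Fix a prime $q\ge3$, which we treat as a constant. Let $d$ be a large prime and let $1\le k\le\log_2d$. Set
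$$r=30q^2(k+1),\quad \beta=\frac1{4qr},\quad b=d,\quad s=4qb,\quad \eta=\frac1{\lceil d^{1/3}\rceil}.$$
Take $N$ and $K$ from Section 4. Then $r$ divides $N$, and $K=d^{o(1)}$. The proofs for this section are in Appendix C.

### 5.1 The setting

There are $n=rq$ items $(j,a)\in[r]\times\mathbb F_q$. The items with first coordinate $j$ form *catalog $j$*. The bidders form $G=N/r$ groups of size $s$, so $m=Gs$. An allocation is feasible if:

- each bidder gets at most one item; and
- each group has a catalog such that at most $b$ of its members get an item outside that catalog.

Several bidders may get the same item. This family is downward-closed.

Types are indexed by $X=\mathbb F_q^{10(k+1)}$ and are defined through a linear code.

**Lemma 4.** *There are linear forms $\varphi_0,\dots,\varphi_r$ on $X$ such that any $k+1$ of them are linearly independent, and at most $2r/q$ of $\varphi_1,\dots,\varphi_r$ vanish at any nonzero point. Uniformly random forms have these properties with probability at least $1/2$.*

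Every bidder's type is uniform on $X$. The *level* $h(x)\in\{1,\dots,q\}$ of type $x$ is the representative of $\varphi_0(x)$. Type $x$ *wants* the items $(j,\varphi_j(x))$ for $j\in[r]$. She values each wanted item at $1/h(x)$ and every other item at $0$.

A seller who randomizes over all catalogs extracts almost the entire welfare. A seller confined to $k$ catalogs faces an equal-revenue distribution. Write $H_q=\sum_{h\le q}1/h$.

**Lemma 5.** *(a) $\mathrm{OPT}\ge m(1-2/q)H_q/q$.*

*(b) Fix an $\epsilon$-truthful mechanism, a bidder, and a set of at most $k$ catalogs. If she gets an item outside these catalogs with probability $\rho$, then her expected payment is at most $1/q+\rho+q\epsilon$.*

### 5.2 The approximation algorithm

Fix a group and arbitrary inputs $w_i\in\mathbb R^n$ for its members. Define
$$v_{ij}=\max\{0,\max_a w_{i,(j,a)}\},\qquad v_i=\max_jv_{ij},\qquad R_{ij}=v_i-v_{ij}.$$
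For $y\in\mathbb R^s$, let $\mathrm{trim}(y)$ be the sum of its $s-b$ smallest entries. The best allocation for catalog $j$ exempts the $b$ bidders with the largest $R_{ij}$, and has welfare $\sum_iv_i-\mathrm{trim}(R_{\cdot j})$.

A mechanism may use inputs of wildly different magnitudes, so we need a normalization that no single bidder controls. If more than $b$ entries of $R$ are positive, let $\tau>0$ be the unique solution of
$$\sum_{i,j}\min\{1,R_{ij}/\tau\}=b,$$
and put $Y_{ij}=\min\{1,R_{ij}/\tau\}$. Otherwise put $\tau=0$ and $Y_{ij}=\mathbf 1[R_{ij}>0]$. The *loss* of catalog $j$ is $\ell_j=\mathrm{trim}(Y_{\cdot j})/b$.

**Lemma 6.** *(a) If $\ell_j\le\min_{j'}\ell_{j'}+\eta$, then the best allocation for catalog $j$ achieves at least a $1-4qr\eta$ fraction of the group's optimal welfare.*

*(b) Changing one bidder's input arbitrarily changes each $\ell_j$ by at most $2r/b$.*

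> **The algorithm $A_g$, on input $w$.**
>
> 1. For each group $\Gamma$, compute its losses and set $u_{\Gamma j}=\max\{-1,\ 1-\frac2\eta(\ell_j-\min_{j'}\ell_{j'})\}$. This defines $u(w)\in[-1,1]^N$.
> 2. Let $J_\Gamma(w)$ be the first $j$ with $S_{\Gamma j}(u(w))\ge0$.
> 3. Give each group $\Gamma$ its best allocation for catalog $J_\Gamma(w)$, breaking ties lexicographically.

A catalog of minimum loss has $u_{\Gamma j}=1$, so $J_\Gamma$ exists by Lemma 3(1). By the same property, the chosen catalog has $u_{\Gamma j}>-1$. Hence $A_g$ is a deterministic $(1-4qr\eta)$-approximation, by Lemma 6(a).

Call $w$ *revealing* if the computation of $A_g(w)$ queries $g$ at a $\gamma$-fixed point.

**Proposition 3.** *Let $d$ be sufficiently large. Consider a $q^{-2}$-truthful mechanism of width at most $k$ over $A_g$, which may also withhold allocated items in any manner. If its revenue exceeds $3m/q$, then the input $w$ that determines its allocation is revealing with probability greater than $1/(4q)$.*

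## 6 Formal Theorem Statements

All three theorems use the model and normalization of Section 2.1. The first follows immediately from Proposition 1, Lemma 1 and (1). The other two are proved in Appendix D.

**Theorem 1.** *For every setting, every possibly randomized $\alpha$-approximation $A$, and every rational $\epsilon>0$, there are functions $\Phi_i:T_i\to\mathbb R^n$ and payments with the following property. Running $A$ on $(\Phi_i(t_i))_i$, after independent unbiased rounding to multiples of $\epsilon/(mn)$, is exactly BIC and interim IR. Its revenue equals its expected virtual welfare and is at least $\alpha\,\mathrm{OPT}-\epsilon$.*

**Theorem 2.** *For every $\delta>0$ there are $\epsilon,c_0>0$ and a family of settings with $T\to\infty$ for which the following holds. The settings have $O(\log T)$ items, downward-closed feasibility, and i.i.d. unit-demand bidders with uniformly distributed types.*

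*Consider a randomized reduction that knows the setting. Suppose that, for every deterministic $(1-T^{-c_0})$-approximation $A$, it outputs with probability at least $1/2$ an $\epsilon$-truthful mechanism of width at most $c_0\log T$ over $A$ with revenue at least $\delta\,\mathrm{OPT}$. The mechanism may withhold items. Then:*

*(a) With black-box access to $A$, constructing the mechanism and running it once takes at least $2^{T^{c_0}}$ calls in the worst case.*

*(b) If $A$ is given as a polynomial-time program, and the reduction and its mechanism run in polynomial time, then every PPAD problem can be solved in randomized polynomial time.*

For width one, taking $k=1$ in Section 5 gives the same conclusions with a constant number of items and of types per bidder.

The last theorem shows that the logarithm in Theorem 2 is tight and that inexactness is needed.

**Theorem 3.** *Let $\epsilon\in(0,1)$. Each of the following can be done with success probability at least $2/3$.*

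*(a) Given a deterministic $\alpha$-approximation, find an $\epsilon$-truthful mechanism of width $O(\epsilon^{-2}\log(2T))$ with revenue at least $\alpha\,\mathrm{OPT}-\epsilon$, in oracle time polynomial in the input size and $1/\epsilon$.*

*(b) Given an exact welfare maximizer on real inputs, find an $\epsilon$-truthful mechanism of width one with revenue at least $\mathrm{OPT}-\epsilon$, using $\mathrm{poly}(T,1/\epsilon,1/\min_{i,t}\mathcal D_i(t))$ calls.*

## A Omitted Proofs from Section 3

*Proof of Lemma 1.* Fix a type profile. Let $\Phi$ be its vector of virtual values and let $w$ be the rounded vector. Then $\|w-\Phi\|_1\le\epsilon$ and $\mathbb Ew=\Phi$. By the guarantee of $A$ and Jensen's inequality,
$$\mathbb E[A(w)\cdot\Phi]\ \ge\ \alpha\,\mathbb E\max_{x\in\mathcal F}x\cdot w-\epsilon\ \ge\ \alpha\max_{x\in\mathcal F}x\cdot\Phi-\epsilon.$$
Averaging over profiles and using (1) proves the first claim. For an optimal mechanism $(\pi,p)$ we have $\lambda\cdot c(\pi)\ge\lambda\cdot\Delta(p)=\mathrm{OPT}$, which proves the second. ∎

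*Proof of Lemma 2.* We use the random-price device of Becker, DeGroot and Marschak. Choose a bidder $i$, an allocation $x\in\mathcal F$ and a price in $[0,1]$, all uniformly. If $i$'s reported value for $x$ is at least the price, implement $x$ and charge her the price. Otherwise allocate nothing. In addition, pay every bidder $1$. Call this mechanism $(\pi^\circ,p^\circ)$.

A bidder's report matters only when she is chosen. If her true and reported values for $x$ are $y$ and $y'$, misreporting then costs her $(y-y')^2/2$ in expectation. Distinct types differ on some $x$, so every incentive constraint is strict. The subsidy makes the IR constraints strict. Hence $c_e(\pi^\circ)\ge\Delta_e(p^\circ)+\sigma$ for all $e$ and some $\sigma>0$. Multiply by $\lambda_e$, sum, and use (1) together with $\mathrm{Rev}(p^\circ)\ge-m$. ∎

*Proof of Proposition 1.* Let $\lambda^0$ send the mass of every type directly to $\bot$. Then $\|\lambda^0\|_1=m$. For $\pi\in P$, the quantity $\lambda^0\cdot c(\pi)$ is the expected welfare, so it is at most $m$.

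Take $M\ge m$. By Brouwer's theorem, the continuous map $\lambda\mapsto\mathrm{Proj}_{\Lambda_M}(\lambda-c(\pi^\lambda))$ has a fixed point $\lambda^*$. By the optimality condition for Euclidean projection, $\lambda^*$ minimizes $\lambda\cdot c(\pi^{\lambda^*})$ over $\Lambda_M$. Lemmas 1 and 2 give
$$\alpha(\sigma\|\lambda^*\|_1-m)-\epsilon\ \le\ \lambda^*\cdot c(\pi^{\lambda^*})\ \le\ \lambda^0\cdot c(\pi^{\lambda^*})\ \le\ m.$$
This bounds $\|\lambda^*\|_1$ independently of $M$, so $\|\lambda^*\|_1<M$ when $M$ is large. Then $\lambda^*$ is a local, and hence global, minimizer of this linear function on $\Lambda$.

The dual of this minimization is $\max\{\mathrm{Rev}(p):\Delta(p)\le c(\pi^{\lambda^*})\}$. Strong duality supplies the payments. ∎

*Proof of Proposition 2.* Let $V$ be the linear span of $P$. Since $0\in\alpha P\subseteq P_1\subseteq P$, it is also the affine hull of $P_1$. Let $\pi$ be relatively interior to $P_1$. Choose $\rho>0$ so that $\pi+\rho w\in P_1$ whenever $w\in V$ and $\|w\|_2=1/2$. Choose a positive rational $\nu<\min\{1/2,\rho/(4T)\}$.

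Let $\tilde w$ be the independent unbiased rounding of $w$ to $\nu\mathbb Z^T$, and put $F(w)=\mathbb E\,\mathcal A(\tilde w)\in V$. This map is continuous. Each $F(w)$ is the reduced form of a width-one rule, since different bidders' coordinates are rounded independently. For $w\in V$ with $\|w\|_2=1/2$,
$$F(w)\cdot w\ \ge\ \mathbb E[\mathcal A(\tilde w)\cdot\tilde w]-T\nu\ \ge\ (\pi+\rho w)\cdot w-T\nu\ >\ \pi\cdot w.$$
Thus $F-\pi$ points outward on the boundary of a ball in $V$. By Brouwer's theorem it vanishes somewhere in the ball. ∎

## B Omitted Proofs from Section 4

We prove the three parts of Lemma 3. Row $j$ of $Q$ sums to $\omega_j\le1$. For a uniformly random block, the colors of its slots are uniform and pairwise independent, because $W\le d$ and $d$ is prime.

*Part 1.* If $u_j=\pm1$, then row $j$ of $Q$ vanishes and the stage outputs $\mathrm{clip}(Cu_j)=u_j$.

*Part 2.* It suffices to show that one stage is $B^{O(1)}$-Lipschitz. Take inputs $u,u'$, and let $\delta_\theta$ be the largest $|u_j-u'_j|$ in block $\theta$. Then $\|\delta\|\le\sqrt B\,\|u-u'\|$. Every interval endpoint in block $\theta$ moves by at most $2B\delta_\theta$. So each row of $Q$ in that block changes by at most $4B\delta_\theta$ in $\ell_1$.

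Each color $a$ belongs to exactly $dW$ block–slot pairs. Let $\bar\delta_a$ be the average of $\delta_\theta$ over these pairs. Jensen's inequality gives $\|\bar\delta\|\le\|\delta\|$. Before clipping, $z_a$ equals
$$\frac{4(Q^\top u)_a/(dB)}{\max\{\Omega/N,\ \beta/2\}}.$$
The numerator has absolute value at most $4W$. It changes by at most $20BW\bar\delta_a$, since each block containing color $a$ changes $(Q^\top u)_a$ by at most $5B^2\delta_\theta$. The denominator is at least $\beta/2$ and changes by at most $2\|u-u'\|$. Therefore $\|z-z'\|\le B^{O(1)}\|u-u'\|$.

For $j$ in block $\theta$, the quantity $(Qg(z))_j$ changes by at most
$$4B\delta_\theta+\sum_{l<W}\big|g_{\theta_1+l\theta_2}(z)-g_{\theta_1+l\theta_2}(z')\big|.$$
The root mean square of this bound over $j$ is at most $4B\|\delta\|+WL\|z-z'\|$. Since clipping is $1$-Lipschitz, the claim follows.

*Part 3.* Suppose a stage begins with $n_0>\beta N$ live coordinates, and at least $(1-1/C)n_0$ of them stay live. We show that its query $z$ is $\gamma$-fixed. This suffices, because otherwise the live count shrinks by a factor $1-1/C$ in every stage until it is at most $\beta N$.

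A coordinate that stays live satisfies $|u_j-\frac14(Qg(z))_j|<1/C$. Hence $|u_j|\le1/2$ and $\omega_j=1$. It follows that $\Omega\ge n_0/2\ge\beta N/2$.

*Step 1: the colors have nearly equal mass.* Let $\mu_a=\sum_jQ_{ja}$, and let $M_\theta\le B$ be the mass of block $\theta$. Let $\bar\mu$ be the vector of color masses that would result if every slot of block $\theta$ had mass exactly $M_\theta/W$. The true mass of each slot is within $C$ of this, so
$$\frac{\|\mu-\bar\mu\|_1}{\Omega}\le\frac{d^2WC}{\beta N/2}=\frac1C.$$

Take any $\psi\in[-1,1]^d$. Let $\bar\psi$ be its mean, and let $\psi_\theta$ be its average over the slot colors of block $\theta$. Pairwise independence gives $\sum_\theta(\psi_\theta-\bar\psi)^2\le d^2/W$. Also $\sum_\theta M_\theta^2\le B\Omega$. By Cauchy–Schwarz,
$$\sum_a\Big(\frac{\bar\mu_a}\Omega-\frac1d\Big)\psi_a=\frac1\Omega\sum_\theta M_\theta(\psi_\theta-\bar\psi)\le\sqrt{\frac N{W\Omega}}\le\frac1C.$$
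Maximizing over $\psi$ and combining the two bounds yields
$$\sum_a\Big|\frac{\mu_a}\Omega-\frac1d\Big|\le\frac2C.\tag{2}$$

*Step 2: most of the mass agrees with $g(z)$.* Call $j$ *good* if it stays live and the interior of $I_j$ contains no multiple of $C$. A good coordinate has a single color $a$ and mass $1$, so $|4u_j-g_a(z)|<4/C$.

Coordinates that do not stay live have total mass at most $n_0/C\le2\Omega/C$. Intervals whose interior contains a multiple of $C$ have total mass at most $\sum_\theta M_\theta/C=\Omega/C$. Since $|4u_j-g_a(z)|\le5$ always,
$$\sum_a\big|4(Q^\top u)_a-\mu_ag_a(z)\big|\le\sum_{j,a}Q_{ja}|4u_j-g_a(z)|\le\frac{19\,\Omega}C.\tag{3}$$

Clipping cannot increase the distance to $g(z)$, so (2) and (3) give $\|z-g(z)\|_1\le21d/C$. Each coordinate of $z-g(z)$ is at most $2$ in absolute value. Hence $\|z-g(z)\|^2\le42/C\le\gamma^2$. ∎

## C Omitted Proofs from Section 5

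*Proof of Lemma 4.* Choose the forms independently and uniformly. The number of nontrivial linear combinations involving at most $k+1$ forms is at most $\binom{r+1}{k+1}q^{k+1}\le(93q^3)^{k+1}$. Each is the zero form with probability $q^{-10(k+1)}$. So independence fails with probability at most $(93/q^7)^{k+1}<1/4$.

For $x\ne0$, the number of $j\in[r]$ with $\varphi_j(x)=0$ is binomial with mean $r/q$. By the Chernoff bound, it exceeds $2r/q$ with probability at most $e^{-r/(3q)}=e^{-10q(k+1)}$. A union bound over $X$ gives $(qe^{-q})^{10(k+1)}<1/4$. ∎

*Proof of Lemma 5.* (a) Choose $j$ uniformly. Give each bidder who reports $x$ the item $(j,\varphi_j(x))$, and charge her $(1-2/q)/h(x)$. Her truthful utility is $(2/q)/h(x)$. A misreport gives her a wanted item with probability at most $2/q$, at a nonnegative price. So the mechanism is $0$-truthful, and it has the stated revenue.

(b) By Lemma 4 there is $y\in X$ with $\varphi_0(y)=1$ and $\varphi_j(y)=0$ for all the given catalogs $j$. Partition $X$ into lines with direction $y$. Each line contains one type of every level, and these types want the same items within the given catalogs.

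Fix a line. For its type of level $h$, let $a_h$ be the probability of getting a wanted item, and let $\rho_h$ be the probability of getting an item outside the given catalogs. Let $p_h$ be her payment and $U_h=a_h/h-p_h$ her utility.

By reporting the type of level $h$, the type of level $h-1$ gets a wanted item with probability at least $a_h-\rho_h$. Therefore
$$U_{h-1}\ge U_h+\frac{a_h}{h(h-1)}-\frac{\rho_h}{h-1}-\epsilon\quad(2\le h\le q),\qquad U_q\ge-\epsilon.$$
When we unroll these inequalities and sum over the levels, the one indexed by $h$ is used $h-1$ times. This gives
$$\sum_hU_h\ \ge\ \sum_{h\ge2}\frac{a_h}h-\sum_h\rho_h-q^2\epsilon.$$
Hence $\sum_hp_h\le1+\sum_h\rho_h+q^2\epsilon$. Divide by $q$ and average over the lines. ∎

*Proof of Lemma 6.* (a) Let $V^*$ be the group's optimal welfare. Serving only the $b$ bidders with the largest $v_i$ is feasible, so $V^*\ge(b/s)\sum_iv_i$.

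The entries of $Y$ sum to at most $b$, so at most $b$ of them equal $1$. Trimming removes these entries, and therefore $\mathrm{trim}(R_{\cdot j})=\tau b\,\ell_j$. When $\tau=0$, both sides vanish. Moreover,
$$\tau b\le\sum_{i,j}R_{ij}\le r\sum_iv_i\le4qr\,V^*.$$
So catalog $j$ loses at most $\eta\tau b\le4qr\eta V^*$ relative to the best catalog.

(b) Let $(\tau,Y)$ and $(\tau',Y')$ arise from inputs that differ only for bidder $i_0$, labeled so that $\tau\le\tau'$. Row $i_0$ changes by at most $r$ in $\ell_1$. If $\tau'=0$, no other row changes.

If $\tau'>0$, then $Y'_{ij}\le Y_{ij}$ for all $i\ne i_0$, while $\sum Y'=b\ge\sum Y$. The total decrease in the other rows is therefore at most the increase in row $i_0$, which is at most $r$. In both cases $\|Y-Y'\|_1\le2r$. Finally, $\mathrm{trim}$ is a minimum of subset sums, so it is $1$-Lipschitz in $\ell_1$. ∎

*Proof of Proposition 3.* Condition on the index $\kappa$. The inputs $w_1,\dots,w_m$ are then independent. Let $w'$ be an independent copy of $w$ under this conditioning, and write $u=u(w)$ and $u'=u(w')$.

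Each coordinate of $u$ depends on $s$ inputs. By Lemma 6(b), changing one input moves it by at most $8r/(b\eta)$. The Efron–Stein inequality gives
$$\mathbb E\|u-u'\|^2\le s\Big(\frac{8r}{b\eta}\Big)^2=d^{-1/3+o(1)}.\tag{4}$$

Suppose $J_\Gamma(w)\ne J_\Gamma(w')$. Then for some $j$, exactly one of $S_{\Gamma j}(u)$ and $S_{\Gamma j}(u')$ is nonnegative. Either this coordinate is live in $S(u')$, or the two values differ by at least $1$. If $w'$ is not revealing, Lemma 3 therefore bounds the number of such groups by $\beta N+NK^2\|u-u'\|^2$. Dividing by $G=N/r$, we get
$$\frac1G\sum_\Gamma\Pr[J_\Gamma(w)\ne J_\Gamma(w')]\le\Pr[w\text{ is revealing}]+r\beta+rK^2\,\mathbb E\|u-u'\|^2.\tag{5}$$
Here $r\beta=1/(4q)$. By (4), the last term is also at most $1/(4q)$ for large $d$.

Let $j_{\Gamma,\kappa}$ be the most likely value of $J_\Gamma(w)$ given $\kappa$. Then $\Pr[J_\Gamma(w)\ne j_{\Gamma,\kappa}]\le\Pr[J_\Gamma(w)\ne J_\Gamma(w')]$.

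Now remove the conditioning, and suppose that $w$ is revealing with probability at most $1/(4q)$. Put $\mathcal J_\Gamma=\{j_{\Gamma,\kappa}:\kappa\in[k]\}$. By (5), the probability that $J_\Gamma(w)\notin\mathcal J_\Gamma$ is at most $3/(4q)$ on average over groups.

At most a $b/s=1/(4q)$ fraction of a group is served outside catalog $J_\Gamma(w)$. So, on average over bidders, the probability of getting an item outside the catalogs $\mathcal J_\Gamma$ of one's group is at most $1/q$. Withholding items can only lower this probability. Lemma 5(b) with $\epsilon=q^{-2}$ now bounds the revenue by $3m/q$. ∎

## D Omitted Proofs from Section 6

*Proof of Theorem 2.* Choose a prime $q\ge3$ with $\delta(1-2/q)H_q>3$, and let $\epsilon=q^{-2}$. For each large prime $d$, take the setting of Section 5 with $k=\lfloor\log_2d\rfloor$. This setting does not depend on $g$.

We have $n=O(\log d)$, $m=d^{3+o(1)}$ and $|X|=d^{O(1)}$, so $T=d^{\Theta(1)}$. Choose $c_0$ so that $c_0\log T\le k$ and $T^{c_0}\le d^{1/4}$. Since $4qr\eta=d^{-1/3+o(1)}$, every $A_g$ is a $(1-T^{-c_0})$-approximation. By Lemma 5(a), $\delta\,\mathrm{OPT}>3m/q$.

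(a) Given access to $g$, run the reduction on $A_g$. Sample a type profile, run the resulting mechanism once, and test every point at which $g$ was queried. By Proposition 3, this finds a $\gamma$-fixed point with probability at least $1/(8q)$. Repeating $16q$ times raises the probability above $2/3$.

Each call to $A_g$ costs $O(\log\log d)$ queries to $g$. If the reduction and one run of its mechanism always made fewer than $2^{T^{c_0}}$ calls, we would use $2^{o(d)}$ queries in total. This contradicts Fact 1.

(b) The same procedure runs in randomized polynomial time. The forms of Lemma 4 can be sampled and checked in time $2^{O(k)}=\mathrm{poly}(d)$.

It remains to handle precision. Run the construction with $\gamma/2$ in place of $\gamma$. Replace $g$ by a deterministic approximation $\tilde g$ with values in the cube, $O(d)$-bit dyadic coordinates, and coordinatewise error at most $2^{-d}$. Parts 1 and 3 of Lemma 3 do not use continuity, so they hold for $\tilde g$. Part 2 acquires an additive error $d^{o(1)}2^{-d}$, which adds $o(1)$ to (5). For large $d$, a $\gamma/2$-fixed point of $\tilde g$ is $\gamma$-fixed for $g$.

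The algorithm $A_{\tilde g}$ runs in polynomial time with exact rational arithmetic. Indeed, $1/\tau$ solves a piecewise linear equation, and each stage multiplies a common denominator of $u$ by $2^{O(d)}$. The conclusion follows from Fact 1. ∎

*Proof of Theorem 3.* (a) We use the main theorem of [CDW13], with the IR rebate described in its Section 4. For any $\epsilon'>0$, it finds in polynomial oracle time, with probability $5/6$, a lottery over virtual implementations and payments $p$. The resulting mechanism is IR, has revenue at least $\alpha(\mathrm{OPT}-\epsilon')$, and violates each incentive constraint by at most $n\epsilon'$. Take $\epsilon'=\epsilon/(2n)$.

Draw $k=\lceil8\epsilon^{-2}\ln(6T^2)\rceil$ independent samples from this lottery. Use the uniform lottery on the samples, and charge $p_i(t)$ for report $t$. There are at most $T^2$ edges, and each $c_e$ is linear with values in $[-1,1]$ on $P$. By Hoeffding's inequality, the probability that some $c_e$ drops by more than $\epsilon/2$ is at most $T^2e^{-k\epsilon^2/8}\le1/6$.

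(b) Replace the rounding of Section 3.1 by additive noise $\zeta$, uniform on $[-\nu,\nu]^{mn}$ with $\nu=\epsilon/(4mn)$, and define $\pi^\lambda$ accordingly. This rule has width one. The proof of Lemma 1 gives $\lambda\cdot c(\pi^\lambda)\ge\mathrm{OPT}-\epsilon/4$ for every flow. Below, "polynomial" refers to the parameters in the statement.

Consider the convex function
$$\Psi(\lambda)=\mathbb E\max_{x\in\mathcal F}x\cdot(\Phi^\lambda(t)+\zeta).$$
The maximizer is almost surely unique, so (1) gives $\nabla\Psi(\lambda)=c(\pi^\lambda)$. Shifting $\zeta$ by a vector $y$ changes its law by at most $\|y\|_1/(2\nu)$ in total variation. Hence the gradient has a polynomial Lipschitz constant $L'$. One call to $A$ on a sampled profile gives an unbiased, polynomially bounded estimate of the gradient.

Let $M=m+2(m+1)/\epsilon$. For any inverse polynomial $\xi$, projected stochastic gradient descent finds, with probability $5/6$ and polynomially many calls, a flow $\lambda\in\Lambda_M$ that minimizes $\Psi$ on $\Lambda_M$ to within $\xi$. Consider a step of fraction $\theta\in(0,1]$ from $\lambda$ toward any $\lambda'\in\Lambda_M$. Smoothness gives
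$$(\lambda-\lambda')\cdot c(\pi^\lambda)\le\xi/\theta+2L'M^2\theta.$$
Choose inverse polynomials $\theta$ and $\xi$ that make the right side at most $\epsilon/4$. Then $\min_{\lambda'\in\Lambda_M}\lambda'\cdot c(\pi^\lambda)\ge\mathrm{OPT}-\epsilon/2$.

By LP duality, there are payments $p$ and a number $y\ge0$ such that $(\pi^\lambda,p)$ is $y$-truthful and $\mathrm{Rev}(p)-My\ge\mathrm{OPT}-\epsilon/2\ge-1$. The edges to $\bot$ give $\mathrm{Rev}(p)\le m(1+y)$. Thus $y\le(m+1)/(M-m)=\epsilon/2$.

Finally, use sampling to estimate every $c_e(\pi^\lambda)$ by some $\hat c_e$ to within $\epsilon/4$, with total failure probability at most $1/6$. Maximize revenue subject to $\Delta_e\le\hat c_e+3\epsilon/4$ for all $e$. The payments $p$ are feasible for this program, so its optimum is at least $\mathrm{OPT}-\epsilon/2$. Every feasible solution is $\epsilon$-truthful. ∎
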